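\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\uz}{u_z^\lambda}
\newcommand{\ul}{u_\rho^\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\Large The Best Convex Penalty for Statistical Inverse Problems\\ on a Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract} Tikhonov regularization on a Banach space $B$ can be run with many different convex penalties. We ask how much the best choice can gain when the data are $m$ independent samples and the evaluation functionals are only known to be bounded. Let $s\in[1,2]$ be the supremal martingale type of the predual of $B$, so that $s=1$ when $B$ is non-reflexive. We prove that for every penalty, and every small regularization parameter $\lambda\ge m^{-1/2}$, the worst-case sample error is at least of order $(\lambda\sqrt m)^{-s}$ in the Bregman distance and $(\lambda\sqrt m)^{-(s-1)}$ in norm. Both exponents are exact whenever the predual has Rademacher type $2$. In particular, on a non-reflexive space no penalty improves on the Bregman error $1/(\lambda\sqrt m)$, the square root of its Hilbert space value. The proof rests on a Dvoretzky theorem for the modulus of smoothness.

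\medskip
\noindent\textbf{Keywords:} Inverse problem $\cdot$ Statistical learning $\cdot$ Bregman distance $\cdot$ Martingale type $\cdot$ Non-reflexive Banach space

\section{Introduction}

An ill-posed linear equation $Au=g$ on a Banach space $B$ is commonly solved by minimizing a data misfit plus a multiple $\lambda\Omega$ of a convex penalty. The penalty is chosen by the user, and the error is measured either in norm or in the Bregman distance of $\Omega$ \cite{SKHK}.

In inverse learning, $g$ is seen only through a sample $z$ of $m$ noisy point values drawn from an unknown distribution $\rho$. The error then has two parts. The approximation error compares the true solution $u_\rho$ with the regularized solution $\ul$ for infinitely many data. The sample error compares $\ul$ with the computed solution $\uz$. For the squared norm of a Hilbert space, bounded evaluation functionals suffice for a sample error $O(1/(\lambda\sqrt m))$ in norm, hence $O(1/(\lambda^2m))$ in the Bregman distance \cite{SZ}. Optimal rates in that setting are given in \cite{BM}.

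On Banach spaces, Bubba, Burger, Helin and Ratti \cite{BBHR} prove upper bounds for homogeneous penalties. Rastogi, Bubba, Helin and Ratti \cite{RBHR} obtain minimax rates for the $\ell^1$ penalty when the operator maps into a reproducing kernel Hilbert space. Joseph and Rajan first treated uniformly convex norms under a covering number condition \cite{JR1}. In \cite{JR2} they drop that condition and admit an arbitrary convex penalty on a possibly non-reflexive space. They state a Bregman bound of order $m^{-1/2}$ at fixed $\lambda$, and a norm bound of order $(\lambda\sqrt m)^{-1/(q-1)}$ on $q$-uniformly convex spaces.

The generality of \cite{JR2} suggests a question. \emph{Given the space, how small can the sample error be made by choosing the penalty well? In particular, does non-reflexivity itself have a statistical cost?} There is reason to expect no cost. Sums of independent vectors are governed by Rademacher type, and James \cite{James} constructed non-reflexive spaces of type $2$, the same type as Hilbert space (see also \cite{PX}).

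We show that there is a cost, and that it is measured by \emph{martingale} type, although the data are independent. The two orders in $m$ stated as upper bounds in \cite{JR2} turn out to be lower bounds for all penalties at once. The first is a lower bound on every non-reflexive space. The second is one on every infinite-dimensional space, if $q$ is the infimum of the exponents of its uniformly convex renormings. Under type $2$ these bounds give the exact exponents of the best penalty. Some assumption on type is needed for this, because the upper bounds of \cite{JR2} do not hold in their stated generality (Section \ref{sec5}).

The closest analogue we know is in online learning, where Sridharan and Tewari \cite{ST} and Srebro, Sridharan and Tewari \cite{SST} used Pisier's theorem \cite{P75} to show that martingale type determines the optimal regret. There an adversary can present a martingale to the learner. For independent data, uniform convexity and smoothness have served as sufficient conditions, for example in \cite{LLNT,VMR}. We know of no earlier lower bound for all penalties in terms of martingale type.

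The difficulty is that it is not enough to find one direction in which the penalty is nearly flat, since in a few directions the data term supplies the missing curvature. We need arbitrarily many such directions at a single point, with constants that do not depend on their number. Theorem \ref{geo} provides them.

Section \ref{sec2} fixes the setting and Section \ref{sec3} states the results. They are proved in Section \ref{sec4}. Section \ref{sec5} works out examples and Section \ref{sec6} concludes.

\section{Problem setting}\label{sec2}

Let $E$ be a separable infinite-dimensional real Banach space with closed unit ball $X$. Let $B=E^*$ and
\[
(Au)(x)=\ip ux,\qquad u\in B,\ x\in X .
\]
Any operator whose evaluation functionals $S_x$ are weak* continuous and of norm at most one reduces to this one, by regarding $S_x\in X$ as the design point. The data $z=\{(x_i,y_i)\}_{i=1}^m$ are drawn independently from a Borel probability measure $\rho$ on $X\times[-1,1]$. For a fixed $p>1$ put
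\[
\cE_\rho(u)=\int|y-\ip ux|^p\,d\rho,\qquad \cE_z(u)=\frac1m\sum_{i=1}^m|y_i-\ip u{x_i}|^p .
\]
We write $u_\rho$, $\ul$ and $\uz$ for minimizers of $\cE_\rho$, $\cE_\rho+\lambda\Omega$ and $\cE_z+\lambda\Omega$. With $\psi(t)=|t|^{p-1}\operatorname{sgn}t$, the optimality conditions are
\begin{equation}\label{xi}
\xi_z:=-\frac{\nabla\cE_z(\uz)}{\lambda}=\frac p{\lambda m}\sum_{i=1}^m\psi\big(y_i-\ip{\uz}{x_i}\big)\,x_i\in\partial\Omega(\uz)
\end{equation}
and $\xi_\rho:=-\nabla\cE_\rho(\ul)/\lambda\in\partial\Omega(\ul)$.

\subsection{Definitions and basic results}

Throughout, $\varepsilon_j$ are independent uniform signs and $g_j$ are independent standard normal variables.

\begin{dfn}[Bregman distance]
For $\xi\in\partial\Omega(u)$ let $D^\xi_\Omega(v,u)=\Omega(v)-\Omega(u)-\ip{v-u}\xi$. As in \cite{JR2} we use the subgradient \eqref{xi}, and we abbreviate $D_z(v)=D_\Omega^{\xi_z}(v,\uz)$.
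\end{dfn}

\begin{dfn}[Type]
$E$ has type $d\in[1,2]$ if, for some $C$, all finite families in $E$ satisfy $\E\|\sum\varepsilon_jx_j\|\le C(\sum\|x_j\|^d)^{1/d}$. We write $a$ for the supremum of these $d$.
\end{dfn}

\begin{dfn}[Uniform convexity]
An equivalent norm $|\cdot|$ on $B$ is $q_1$-uniformly convex if the Bregman distances of $|\cdot|^{q_1}/q_1$ are at least $c|v-u|^{q_1}$ for some $c>0$. Let $q\in[2,\infty]$ be the infimum of the $q_1$ for which such a norm exists, and define $s$ by $1/s+1/q=1$.
\end{dfn}

By \cite{P75}, $s$ is the supremal martingale type of $E$. One has $1\le s\le a\le2$, and $s>1$ exactly when $B$ is superreflexive.

\begin{dfn}[Walks]
A walk of length $T$ is a martingale
\[
M_i=\sum_{l\le i}\varepsilon_l\,x_l(\varepsilon_1,\dots,\varepsilon_{l-1}),\qquad 0\le i\le T,
\]
in which all $x_l$ take values in $X$. Let $\Gamma_n(T)$ be the supremum of $\E\|M_T^{(1)}+\dots+M_T^{(n)}\|$ over $n$ walks driven by independent sequences of signs. It is nondecreasing in $n$ and $T$.
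\end{dfn}

A \emph{Gaussian vector} is a finite sum $G=\sum g_jx_j$ with $x_j\in E$. Its weak variance is $\sigma(G)^2=\sup_{\|u\|\le1}\sum\ip u{x_j}^2$. Besides symmetrization and the contraction principle \cite{LT}, we use the following known results.

\begin{itemize}
\item[(F1)] (\cite{P75}; see also \cite[Section 4]{SST}.) If $\Gamma_1(T)=O(T^{1/s_1})$ for some $s_1\in(1,2]$, then $s\ge s_1$.
\item[(F2)] (\cite{MP,Kr}; see also \cite{MS}.) For every $n$, the space $E$ contains a $2$-isomorphic copy of $\ell^a_n$. Given $C,N,\eta$, there is $n$ such that every space $C$-isomorphic to $\ell_n^a$ contains a $(1+\eta)$-isomorphic copy of $\ell^a_N$.
\item[(F3)] (\cite{MP}.) If $a>1$, there are $k,C<\infty$ such that all finite families in $E$ satisfy
\[
\Big(\sum\|x_j\|^k\Big)^{1/k}\le C\,\E\Big\|\sum\varepsilon_jx_j\Big\|,\qquad \E\Big\|\sum g_jx_j\Big\|^2\le C\,\E\Big\|\sum\varepsilon_jx_j\Big\|^2 .
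\]
\item[(F4)] (Gaussian Poincar\'e inequality.) If $F:E\to\mathbb R$ is $1$-Lipschitz, then $\operatorname{Var}F(G)\le\sigma(G)^2$.
\end{itemize}

\subsection{Assumptions}

A \emph{penalty} is a convex, weak* lower semicontinuous function $\Omega:B\to\mathbb R$ that is bounded on bounded sets and has bounded sublevel sets. These are the assumptions of \cite{JR2} for the weak* topology, with continuity strengthened to boundedness on bounded sets. They ensure that $\ul$ and $\uz$ exist. We normalize $\Omega(0)=0$ and fix $r,R>0$ such that
\begin{equation}\label{rR}
\{\|u\|\le r\}\subset\{\Omega\le1\}\subset\{\|u\|\le R\}.
\end{equation}

Let $\cP(R_0)$ be the set of $\rho$ such that the support of the marginal $\rho_X$ spans a dense subspace of $E$, and $u_\rho$ exists with $\|u_\rho\|\le R_0$. For such $\rho$, the operator $A$ is injective into $L^p(\rho_X)$, so $u_\rho$ and $\ul$ are unique. Every statement about $\uz$ below holds for all empirical minimizers.

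For the total error we also use the approximation condition of \cite{JR2}, under its name there:
\begin{itemize}
\item[(A2)] $\|\ul-u_\rho\|\le c_\beta\lambda^\beta$ for all $\lambda>0$.
\end{itemize}
Unless stated otherwise, the positive constants $c,C$ may depend on $E$, $\Omega$, $p$, $R_0$ and the exponents involved, but not on $m$, $\lambda$ or $\rho$.

\section{Main results}\label{sec3}

Our first result is a lower bound that no penalty can avoid. For $d\in[1,2]$ put
\[
\epsilon_d=\min\Big\{1,\ \frac1{\lambda\,m^{1-1/d}}\Big\}.
\]

\begin{theorem}\label{lower}
Let $\Omega$ be any penalty on $B$. There are $c,\lambda_0>0$ with the following property. For all $m\ge64$ and $0<\lambda\le\lambda_0$ there is $\rho\in\cP(2R)$ such that, with probability at least $9/10$,
\[
D_z(\ul)\ge c\,\epsilon_2^{\,s}\qquad\text{and}\qquad\|\uz-\ul\|\ge c\,\epsilon_2^{\,s-1}.
\]
The same statement holds with $\epsilon_a^{\,a}$ and $\epsilon_a^{\,a-1}$ on the right-hand sides.
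\end{theorem}

The bounds in terms of $s$ are the main point. Those in terms of $a$ are an easier complement. We compare them with the following upper bounds, whose proof is standard (cf.\ \cite{BBHR}).

\begin{theorem}\label{upper}
Let $E$ have type $d>1$, let $\rho\in\cP(R_0)$ and $\delta\in(0,1)$, and put $\bar\epsilon=\sqrt{\ln(4/\delta)}/(\lambda m^{1-1/d})$. The following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For any penalty, if $\bar\epsilon\le c$, then
\[
D_z(\ul)\le C\bar\epsilon,\qquad D_z(u_\rho)\le C\big(\bar\epsilon+\|\ul-u_\rho\|\big).
\]
\item[(ii)] If $\Omega=|\cdot|^{q_1}/q_1$ for an equivalent $q_1$-uniformly convex norm, then
\[
D_z(\ul)\le C\bar\epsilon^{\,q_1/(q_1-1)},\qquad\|\uz-\ul\|\le C\bar\epsilon^{\,1/(q_1-1)}.
\]
\end{itemize}
\end{theorem}

Call $\nu\ge0$ \emph{achievable} if some penalty has the following property. For all $R_0,\lambda>0$ there is $C_\lambda$ such that, for all large $m$ and all $\rho\in\cP(R_0)$, we have $D_z(\ul)\le C_\lambda m^{-\nu}$ with probability at least $1/2$. Let $\nu_D$ be the supremum of the achievable exponents. Define $\nu_N$ in the same way, using $\|\uz-\ul\|$.

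\begin{corollary}\label{exps}
If $a=2$, in particular if $E$ has type $2$, then
\[
\nu_D=\frac s2,\qquad \nu_N=\frac{s-1}2 .
\]
In general,
\begin{gather*}
s\Big(1-\frac1a\Big)\le\nu_D\le\min\Big\{\frac s2,\ a-1\Big\},\\
(s-1)\Big(1-\frac1a\Big)\le\nu_N\le\min\Big\{\frac{s-1}2,\ \frac{(a-1)^2}a\Big\},
\end{gather*}
and these bounds also coincide when $a=s$. Hence $\nu_D=1$ if and only if $q=2$, and $\nu_N>0$ if and only if $B$ is superreflexive. Every non-reflexive $B$ has $\nu_D\le1/2$.
\end{corollary}

For powers of equivalent norms, the obstruction persists in the total error, whichever parameter is fixed in advance.

\begin{corollary}\label{rates}
Let $\Omega$ be a penalty that is positively homogeneous of degree $k\ge1$, and let $0<\beta\le1/(p-1)$. There are $c,c_\beta>0$ with the following property. For all $m\ge64$ and $\lambda>0$ there is $\rho\in\cP(2R)$ satisfying (A2) such that, with probability at least $9/10$,
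\[
\|\uz-u_\rho\|\ge c\,m^{-\frac\beta{2(1+\beta(q-1))}} .
\]
The exponent is read as $0$ if $q=\infty$. If $k=1$, the same statement holds for the inequality
\[
D_z(u_\rho)\ge c\,m^{-\frac{\beta s}{2(\beta+s)}} .
\]
\end{corollary}

All the lower bounds come from one geometric fact.

\begin{theorem}\label{geo}
Let $h:E\to\mathbb R$ be sublinear with $r\|x\|\le h(x)\le R\|x\|$, and let $(d,b)=(2,s)$ or $(d,b)=(a,a)$. There is $c>0$, depending only on $E,r,R$, with the following property. For every $N\ge1$ and $t\in(0,1]$ there are $f\in E$, a functional $e\in E^*$ with $e\le h$ and $\ip ef=h(f)=1$, and vectors $v_1,\dots,v_N\in\ker e$ such that
\begin{align}
\Big\|\sum w_jv_j\Big\|&\le\|w\|_d&&\text{for all }w\in\mathbb R^N,\label{g1}\\
h\Big(f+\sum w_jv_j\Big)&\ge1+c\,t^b&&\text{whenever }\|w\|_d\ge t.\label{g2}
\end{align}
\end{theorem}

For a norm $h$ and $N=1$, the case $(2,s)$ amounts to the familiar bound $ct^s$ from below on the modulus of smoothness. The theorem says that this lack of smoothness occurs in all directions of a tangent subspace of any prescribed dimension. By Pisier's renorming theorem, no exponent smaller than $s$ works for all equivalent norms.

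\section{Proofs}\label{sec4}

Lemmas \ref{conc}--\ref{key} lead to Theorem \ref{geo}, and Lemma \ref{key} is the main step. Lemma \ref{basic} collects two elementary estimates for the regularized solutions. The statistical results follow.

We start with the concentration step of Milman's proof of Dvoretzky's theorem \cite{MS}.

\begin{lemma}\label{conc}
Given $n$ and $\eta>0$, there is $\omega>0$ with the following property. Let $G_1,\dots,G_n$ be independent Gaussian vectors with $\E\|G_j\|\le1$ and $\sigma(G_j)\le\omega$, and let $F$ be $1$-Lipschitz. Then, with probability at least $3/4$,
\[
\Big|F\Big(\sum w_jG_j\Big)-\E F\Big(\sum w_jG_j\Big)\Big|\le\eta\qquad\text{for all }w\in[-1,1]^n .
\]
\end{lemma}

\begin{proof}
With probability at least $7/8$ we have $\sum\|G_j\|\le8n$. The left-hand side is then $9n$-Lipschitz in $w$ for the maximum norm. Fix a finite $\eta/(18n)$-net of the cube. By (F4), the variance at each point of the net is at most $n\omega^2$. For small $\omega$, Chebyshev's inequality shows that all deviations on the net are at most $\eta/2$ with probability at least $7/8$.
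\end{proof}

We shall twice use the following Gaussian vectors. Given $n$ and $L$, (F2) provides $f_{jl}\in E$, for $j\le n$ and $l\le L$, with $\frac12\|w\|_a\le\|\sum w_{jl}f_{jl}\|\le\|w\|_a$. By the inequalities of H\"older and Jensen, the independent vectors $G_j=L^{-1/a}\sum_lg_{jl}f_{jl}$ satisfy
\begin{equation}\label{block}
\sigma(G_j)\le L^{-1/2},\qquad \tfrac13\|w\|_a\le\E\Big\|\sum w_jG_j\Big\|\le\|w\|_a .
\end{equation}

Let $h$ be as in Theorem \ref{geo}. It is $R$-Lipschitz. For $t\in(0,1]$ and $\omega>0$, we measure its smoothness along Gaussian vectors of small weak variance by
\[
\varrho(t,\omega)=\sup\big\{\E h(f+G)-1:\ h(f)=1,\ \E\|G\|\le t,\ \sigma(G)\le\omega\big\}.
\]
Put $\kappa=\varrho(t,\omega)+R\omega$ and $\phi=\max\{h,1\}$. The function $\phi$ is convex.

\begin{lemma}\label{step}
For every $x\in E$ and every Gaussian vector $G$,
\[
\E\phi(x+G)\le\phi(x)+\kappa\Big(1+\frac{(\E\|G\|)^2}{t^2}+\frac{\sigma(G)^2}{\omega^2}\Big).
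\]
\end{lemma}

\begin{proof}
Suppose first that $\E\|G\|\le t$ and $\sigma(G)\le\omega$. If $h(x)\ge1$, put $f=x/h(x)$. Sublinearity gives $h(x+G)\le h(f+G)+h(x)-1$. If $h(x)<1$, then $x$ is a convex combination of two points at which $h=1$. In both cases we get $\E h(x+G)\le\phi(x)+\varrho(t,\omega)$. By (F4),
\[
\E\phi(x+G)\le\max\{\E h(x+G),1\}+R\omega\le\phi(x)+\kappa .
\]

For a general $G\neq0$, let $J=\lceil(\E\|G\|)^2/t^2+\sigma(G)^2/\omega^2\rceil$. Then $G$ is distributed as a sum of $J$ independent copies of $G/\sqrt J$. Apply the first case to each copy in turn.
\end{proof}

\begin{lemma}\label{key}
There is $c_0>0$, depending only on $E$ and $r$, such that
\[
\varrho(t,\omega)+R\omega\ge c_0t^s\qquad\text{for all }t\in(0,1],\ \omega>0 .
\]
\end{lemma}

\begin{proof}
We may assume $\kappa\le1/2$. Let $K=\lfloor1/\kappa\rfloor\ge2$. Since $\kappa\ge1/(2K)$, it suffices to prove
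\begin{equation}\label{goal}
K^{1/s}\le C/t .
\end{equation}
In this proof, the constants $C,C_0,C_1,C_2$ depend only on $E$ and $r$.

If $a=s$, take the vectors \eqref{block} with $n=K$ and $L\ge\omega^{-2}$. Starting from $x=0$, apply Lemma \ref{step} to $tG_1,\dots,tG_K$ in turn. This gives $\frac r3tK^{1/s}\le1+3K\kappa\le4$, which proves \eqref{goal}.

Now let $s<a$. Then $s<2$ and (F3) applies. We shall derive a recursion for $\Gamma_n$, for a suitable $n$, that contradicts (F1) unless \eqref{goal} holds.

\medskip
\emph{Step 1: moments of walks.} Let $(S_i)_{i\le T}$ be a sum of $n$ independent walks, and put $\Lambda=\Gamma_n(T)+n$. The steps of $S$ have norm at most $n$. Given all signs up to a stopping time, the remaining increments again form a sum of $n$ independent walks, of length at most $T$. By Doob's inequality, their partial sums reach norm $2\Gamma_n(T)$ with conditional probability at most $1/2$. Restarting each time this happens, we obtain
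\[
\operatorname{Prob}\big\{\|S_T\|>l\,(2\Gamma_n(T)+n)\big\}\le2^{-l},\qquad l=1,2,\dots
\]
Let $\Delta_1,\dots,\Delta_n$ be the terminal values of the $n$ walks. Apply this tail bound to their sum, and also to each walk separately, noting that $\Gamma_1(T)\ge1$. This yields
\begin{equation}\label{mom}
\begin{gathered}
\E\Big\|\sum\varepsilon_j\Delta_j\Big\|^2\le4\,\E\Big\|\sum\Delta_j\Big\|^2\le C\Lambda^2,\\
\E\max_j\|\Delta_j\|^2\le C\ln^2(2n)\,\Gamma_1(T)^2,
\end{gathered}
\end{equation}
where the $\varepsilon_j$ are new signs. If the $\Delta_j$ are identically distributed, then (F3) and symmetrization give
\[
n^{1/k}\,\E\|\Delta_1\|\le\E\Big(\sum\|\Delta_j\|^k\Big)^{1/k}\le C\,\Gamma_n(T).
\]
Taking the supremum over walks, we find
\begin{equation}\label{cot}
\Gamma_1(T)\le Cn^{-1/k}\Lambda .
\end{equation}

\emph{Step 2: comparison with a Gaussian vector.} Let $\Delta_1,\dots,\Delta_n$ again be the terminal values of arbitrary independent walks of length $T$. Put $G=\sqrt{2\pi}\sum g_j\Delta_j$, which is a Gaussian vector conditionally on the $\Delta_j$. For every continuous convex $\Phi$, symmetrization and the identity $\E|g_j|=\sqrt{2/\pi}$ give
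\begin{equation}\label{order}
\E\Phi\Big(\sum\Delta_j\Big)\le\E\Phi\Big(2\sum\varepsilon_j\Delta_j\Big)\le\E\Phi(G).
\end{equation}
By (F3) and \eqref{mom}, $\E\|G\|^2\le C\Lambda^2$.

Next we bound the conditional weak variance $\sigma(G)^2$. Scalar martingale differences are orthogonal, so $\E\ip u{\Delta_j}^2\le T$ whenever $\|u\|\le1$. Symmetrization and contraction (cf.\ \cite[Lemma 6.6]{LT}) therefore give
\begin{align*}
\E\sup_{\|u\|\le1}\sum\ip u{\Delta_j}^2&\le nT+2\,\E\sup_{\|u\|\le1}\sum\varepsilon_j\ip u{\Delta_j}^2\\
&\le nT+4\,\E\Big(\max_j\|\Delta_j\|\,\Big\|\sum\varepsilon_j\Delta_j\Big\|\Big).
\end{align*}
By the Cauchy--Schwarz inequality, \eqref{mom} and \eqref{cot},
\[
\E\,\sigma(G)^2\le2\pi nT+C_0\,n^{-1/k}\ln(2n)\,\Lambda^2 .
\]
Fix $n$, independently of $T$, so large that $C_0n^{-1/k}\ln(2n)\le\omega^2/t^2$. Put
\[
H=\frac\Lambda t+\frac{\sqrt{nT}}\omega .
\]
Then $\E\|G/H\|^2\le Ct^2$ and $\E\,\sigma(G/H)^2\le(2\pi+1)\omega^2$. Apply Lemma \ref{step} conditionally on the $\Delta_j$, and use \eqref{order}. We get
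\begin{equation}\label{oneblock}
\E\,\phi\Big(x+\frac1H\sum\Delta_j\Big)\le\phi(x)+C_1\kappa\qquad\text{for all }x\in E .
\end{equation}

\emph{Step 3: the recursion.} Let $S$ be a sum of $n$ independent walks of length $KT$, and cut the time interval into $K$ blocks of length $T$. Conditionally on the past, \eqref{oneblock} applies to each block. Hence
\[
\frac rH\,\E\|S_{KT}\|\le\E\phi(S_{KT}/H)\le1+C_1K\kappa\le1+C_1 .
\]
Put $C_2=(1+C_1)/r$ and $Q=C_2(n/t+\sqrt n/\omega)$. We have shown that
\[
\Gamma_n(KT)\le\frac{C_2}t\,\Gamma_n(T)+Q\sqrt T\qquad\text{for all }T\ge1 .
\]

Suppose that $C_2/t<K^{1/s}$. Choose $s_1\in(s,2)$ with $C_2/t\le K^{1/s_1}$. The numbers $A_l=K^{-l/s_1}\Gamma_n(K^l)$ satisfy
\[
A_{l+1}\le A_l+QK^{-l(1/s_1-1/2)},
\]
so they are bounded. By monotonicity, $\Gamma_1(T)\le\Gamma_n(T)=O(T^{1/s_1})$. Now (F1) gives $s\ge s_1$, a contradiction. Thus \eqref{goal} holds with $C=C_2$.
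\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{geo}}]
\emph{The case $(d,b)=(2,s)$.} Let $\eta>0$. Take $\omega$ from Lemma \ref{conc} for $N$ and $\eta$, and decrease it so that $R\omega\le\frac{c_0}4(t/2)^s$. By Lemma \ref{key} there are $f$ with $h(f)=1$ and a Gaussian vector $G$ such that
\[
\E\|G\|\le t/2,\qquad\sigma(G)\le\omega,\qquad\E h(f+G)\ge1+\tfrac{c_0}2(t/2)^s .
\]
By the Hahn--Banach theorem there is a linear $e\le h$ with $\ip ef=1$. Note that $\|e\|\le R$ and $\|f\|\le1/r$.

Let $G_1,\dots,G_N$ be independent copies of $G$. For $\|w\|_2=1$, the vector $Uw=\sum w_jG_j$ has the law of $G$. Apply Lemma \ref{conc} to the three functions $\|\cdot\|$, $h(f+\cdot)/R$ and $e/R$. There is a realization such that, for all $w$ with $\|w\|_2=1$,
\[
\|Uw\|\le\tfrac t2+\eta,\qquad h(f+Uw)\ge1+\tfrac{c_0}2(t/2)^s-R\eta,\qquad|\ip e{Uw}|\le R\eta .
\]
Put $v_j=(G_j-\ip e{G_j}f)/t\in\ker e$. Then $\|t\sum w_jv_j-Uw\|\le R\eta/r$ for these $w$. If $\eta$ is small enough in terms of $t,r,R,c_0$, we obtain \eqref{g1}, and \eqref{g2} with $c=c_0/16$ on the sphere $\|w\|_2=t$. The function $w\mapsto h(f+\sum w_jv_j)-1$ is convex and vanishes at $0$, so \eqref{g2} extends to $\|w\|_2\ge t$.

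\emph{The case $(d,b)=(a,a)$.} For the vectors \eqref{block}, the formula $|w|=\E h(\sum w_jG_j)$ defines a norm on $\mathbb R^n$ with $\frac r3\|w\|_a\le|w|\le R\|w\|_a$. By (F2), if $n$ is large, this norm contains an almost isometric copy of $\ell^a_{2N+1}$, whatever the value of $L$. For this $n$ and large $L$, Lemma \ref{conc} gives a realization for which $h(\sum w_jG_j)/|w|$ is uniformly as close to $1$ as we wish. After rescaling we obtain, for any $\eta\in(0,1)$, vectors $f_0,\dots,f_{2N}$ with $h(f_0)=1$ and
\[
(1-\eta)\|w\|_a\le h\Big(\sum w_jf_j\Big)\le(1+\eta)\|w\|_a .
\]
Let $f=f_0$ and choose $e$ as before. Choose $v_j\in\ker e$ in the span of $f_{2j-1}$ and $f_{2j}$, with coefficients of $\ell^a$ norm $r/2$. Then \eqref{g1} holds. For $\|w\|_a\ge t$ and sufficiently small $\eta$,
\[
h\Big(f+\sum w_jv_j\Big)\ge(1-\eta)\big(1+(rt/2)^a\big)^{1/a}\ge1+ct^a .\qedhere
\]
\end{proof}

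We now return to the inverse problem. Put $\chi(u)=\lambda^{-1}\big(\nabla\cE_\rho(u)-\nabla\cE_z(u)\big)\in E$.

\begin{lemma}\label{basic}
Let $\rho\in\cP(R_0)$.
\begin{itemize}
\item[(a)] $D_z(\ul)+D_\Omega^{\xi_\rho}(\uz,\ul)\le\|\uz-\ul\|\,\|\chi(\ul)\|$.
\item[(b)] There is $R_1\ge\max\{R,R_0\}$, depending only on $\Omega$, $R$ and $R_0$, such that $\|\ul\|\le R_1$, and such that $\|\uz\|\le R_1$ whenever $\|\chi(u_\rho)\|\le1/(2R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The left-hand side equals $\ip{\uz-\ul}{\xi_z-\xi_\rho}$. Moreover,
\[
\xi_z-\xi_\rho=\chi(\ul)-\lambda^{-1}\big(\nabla\cE_z(\uz)-\nabla\cE_z(\ul)\big).
\]
The claim follows because $\nabla\cE_z$ is monotone.

(b) By convexity and \eqref{rR}, $\Omega(u)\ge\|u\|/R$ whenever $\|u\|>R$. The first bound now follows from $\Omega(\ul)\le\Omega(u_\rho)$. For the second, minimality of $\uz$, convexity of $\cE_z$ and $\nabla\cE_\rho(u_\rho)=0$ give
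\[
\Omega(\uz)\le\Omega(u_\rho)+\ip{\uz-u_\rho}{\chi(u_\rho)}\le\Omega(u_\rho)+\frac{\|\uz\|+R_0}{2R}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $(d,b)$ be $(2,s)$ or $(a,a)$, and write $\epsilon=\epsilon_d$. Take $R_1$ from Lemma \ref{basic} with $R_0=2R$. Choose $V\ge1$ such that $\Omega(u+u')-\Omega(u)\le V$ whenever $\|u\|\le R_1$ and $\|u'\|\le R$. Define the constants
\[
\alpha=\min\{r,\tfrac12\},\qquad\lambda_0=\min\Big\{1,\frac{p\alpha^p}{2V}\Big\},\qquad\mu_0=\min\Big\{\frac1p,\frac1{2pR},\frac1{2R_1}\Big\},
\]
and put
\[
\mu=\mu_0\,\lambda m^{1-1/d}\epsilon\le\mu_0,\qquad t=\frac{p\,2^{1-p}\mu_0}{4V}\,\epsilon\le1,\qquad N=50m^2 .
\]

\emph{Step 1: the distribution.} Apply Theorem \ref{geo} to the support function
\[
h(x)=\sup\{\ip ux:\Omega(u)\le1\},
\]
and let $f,e,v_1,\dots,v_N$ be the result. The set $\{\Omega\le1\}$ is convex and weak* closed, so it contains $e$, and $e$ maximizes $\ip\cdot f$ on it. Since $\Omega(0)<1$ and $f\ne0$, the Lagrange multiplier rule gives $\Omega(e)=1$ and $\theta f\in\partial\Omega(e)$ for some $\theta>0$. Also $\theta=\ip e{\theta f}\le\Omega(2e)-\Omega(e)\le V$. Since $\lambda\le\lambda_0$, we may define $\tau\in(0,1]$ by
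\begin{equation}\label{tau}
\tfrac p2\,\alpha^p\tau^{p-1}=\lambda\theta .
\end{equation}
Let $(x_l')_{l\ge1}$ be a null sequence in $X\cap\ker e$ whose span is dense in $\ker e$. Let $\rho$ be the following mixture:
\begin{enumerate}
\item with probability $\frac12$, $(x,y)=(\alpha f,\alpha(1+\tau))$;
\item with probability $\frac12-\frac1{100m}$, $x=\mu v_j$ with $j$ uniform in $\{1,\dots,N\}$, and $y$ is an independent uniform sign;
\item with probability $\frac1{100m}$, $(x,y)=(x_l',0)$, where $l$ has probability $2^{-l}$.
\end{enumerate}
The last two components do not contribute to the gradient on the line through $e$:
\[
\nabla\cE_\rho(\gamma e)=-\tfrac p2\,\alpha^p\,\psi(1+\tau-\gamma)f,\qquad\gamma\in\mathbb R .
\]
Hence $u_\rho=(1+\tau)e$ and $\rho\in\cP(2R)$. By \eqref{tau}, $\ul=e$.

\emph{Step 2: a good event.} Let $m_1$ be the number of samples from the first component, and let $I$ index the samples from the second. Consider the event that the third component is not sampled, no index $j$ is drawn twice, and $|m_1-m/2|\le2\sqrt m$. Its complement has probability at most $\frac1{100}+\frac1{100}+\frac1{16}<\frac1{10}$. We work on this event. Since $m\ge64$, we have $|I|\ge m/4$.

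Put $\zeta=\frac p{\lambda m}\sum_{i\in I}y_ix_i$. By \eqref{g1}, $\|\zeta\|\le p\mu_0\epsilon\le1/(2R)$. Direct computation gives
\[
\chi(u_\rho)=\zeta,\qquad\chi(e)=\zeta+\Big(\frac{2m_1}m-1\Big)\theta f .
\]
Using Lemma \ref{basic}(b) and $\epsilon\ge m^{-1/2}$, we conclude that
\begin{equation}\label{good}
\|\uz\|\le R_1,\qquad\|\chi(e)\|\le C\epsilon .
\end{equation}

\emph{Step 3: the subgradient retains the noise.} For $i\in I$ we have $|\ip{\uz}{x_i}|\le\mu_0R_1\le1/2$, so the $i$th residual has modulus at least $1/2$. By \eqref{xi}, $\xi_z=\theta_zf+v$, where $\theta_z\in\mathbb R$, $v=\sum w_jv_j$ and
\[
\|w\|_d\ge\Big(\frac m4\Big)^{1/d}\,\frac{p\,2^{1-p}\mu}{\lambda m}\ge Vt .
\]
Furthermore, $\theta_z=\ip e{\xi_z}\le\Omega(\uz+e)-\Omega(\uz)\le V$.

If $\Omega(u)\le1$, then $\Omega(e)\ge\Omega(u)\ge\Omega(\uz)+\ip{u-\uz}{\xi_z}$, and so $D_z(e)\ge\ip{u-e}{\xi_z}$. Take the supremum over $u$, then use sublinearity and \eqref{g2}:
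\begin{align*}
D_z(e)&\ge h(\theta_zf+v)-\theta_z\ge h(Vf+v)-V\\
&=V\big(h(f+v/V)-1\big)\ge c\,t^b .
\end{align*}
Thus $D_z(\ul)\ge c\epsilon^b$. Finally, Lemma \ref{basic}(a) and \eqref{good} give
\[
\|\uz-\ul\|\ge\frac{D_z(\ul)}{\|\chi(e)\|}\ge c\,\epsilon^{b-1}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
For a deterministic $u$ with $\|u\|\le R_1$, the vector $\lambda\chi(u)$ is an average of $m$ independent centred vectors of norm at most $C$. Symmetrization and type $d$ give $\E\|\lambda\chi(u)\|\le Cm^{1/d-1}$. By the bounded differences inequality, with probability at least $1-\delta$ both $\|\chi(u_\rho)\|$ and $\|\chi(\ul)\|$ are at most $C\bar\epsilon$.

(i) If $\bar\epsilon$ is small, Lemma \ref{basic}(b) gives $\|\uz\|\le R_1$. Lemma \ref{basic}(a) then gives the first bound. Since $\Omega$ is Lipschitz on bounded sets, $\|\xi_z\|\le C$ and $|D_z(u_\rho)-D_z(\ul)|\le C\|u_\rho-\ul\|$. This gives the second bound.

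(ii) By Lemma \ref{basic}(a),
\[
D_z(\ul)+c\|\uz-\ul\|^{q_1}\le C\bar\epsilon\,\|\uz-\ul\| .
\]
Both bounds follow.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{exps}}]
The upper bounds on $\nu_D$ and $\nu_N$ are Theorem \ref{lower} with $\lambda=\lambda_0$. The exponent $0$ is always achievable, because $\Omega(\uz)\le1/\lambda$. This settles the case $a=1$. If $a>1$, let $d\uparrow a$ in Theorem \ref{upper}. Use part (i) if $s=1$, and part (ii) with $q_1\downarrow q$ if $s>1$. The final assertions follow from $s\le a\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{rates}}]
Put $\lambda_1=\min\{\lambda,\lambda_0\}$. Let $\rho_1$ be the distribution from the proof of Theorem \ref{lower} for the parameter $\lambda_1$ and $(d,b)=(2,s)$, and keep its $f$, $e$ and $\alpha$. Let $\rho_2$ have the same third component, and put all its remaining mass at $(\alpha_2f,\alpha_2\gamma_2)$, where
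\[
\gamma_2=\lambda_1^\beta,\qquad p\alpha_2^p=c_2\lambda_1\gamma_2^{k-p},\qquad c_2=\min\{\alpha^p,2^{-k}\}.
\]
Since $1+\beta(k-p)\ge0$, we have $\alpha_2\le\alpha$. Write $\alpha_1=\alpha$ and $\gamma_1=1+\tau$. For $i=1,2$, the distribution $\rho_i$ belongs to $\cP(2R)$, has mass $\pi_i\ge1/2$ at $(\alpha_if,\alpha_i\gamma_i)$, and has solution $\gamma_ie$.

\emph{Both distributions satisfy (A2).} For $u\in B$ let $\gamma=\max\{\ip uf,0\}$. Homogeneity and $h(f)=1$ give $\Omega(u)\ge\gamma^k=\Omega(\gamma e)$. Also $\cE_{\rho_i}(u)\ge\cE_{\rho_i}(\gamma e)$, component by component. So for every $\lambda'>0$ the regularized solution is $\gamma e$, where $\gamma\in[0,\gamma_i]$ minimizes
\begin{equation}\label{scalar}
\pi_i\alpha_i^p|\gamma_i-\gamma|^p+\lambda'\gamma^k,\qquad\gamma\ge0 .
\end{equation}
The right derivative at this $\gamma$ is nonnegative, so $\frac p2\alpha_i^p(\gamma_i-\gamma)^{p-1}\le k\lambda'\gamma_i^{k-1}$. Since $\min\{1,x^{1/(p-1)}\}\le x^\beta$ for $x\ge0$,
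\[
\gamma_i-\gamma\le\gamma_i\Big(\frac{2k\lambda'\gamma_i^{k-p}}{p\alpha_i^p}\Big)^\beta\le C(\lambda')^\beta,\qquad i=1,2 .
\]

\emph{The error under $\rho_2$.} With probability at least $0.99$, all samples equal $(\alpha_2f,\alpha_2\gamma_2)$. Then $\gamma=\ip{\uz}f$ is nonnegative and minimizes \eqref{scalar} with $i=2$, $\lambda'=\lambda$ and $\pi_2$ replaced by $1$. On $[\gamma_2/2,\infty)$ the derivative of that function is at least $\lambda_1\gamma_2^{k-1}(2^{1-k}-c_2)>0$. Hence $\gamma\le\gamma_2/2$, and
\[
\|\uz-u_\rho\|\ge r\lambda_1^\beta/2 .
\]
If $k=1$, then $D_z(u)=\Omega(u)-\ip u{\xi_z}$ for all $u$. Here $\xi_z=\theta_zf$ with $\theta_z\le c_2\le1/2$, so $D_z(u_\rho)\ge\lambda_1^\beta/2$. This proves the corollary when $\lambda>\lambda_0$.

\emph{The error under $\rho_1$.} Let $\lambda\le\lambda_0$. By Theorem \ref{lower} and (A2), with probability at least $9/10$,
\[
\|\uz-u_\rho\|\ge c\,\epsilon_2^{s-1}-C\lambda^\beta .
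\]
If $k=1$, then on the same event $D_z(u_\rho)=(1+\tau)D_z(e)\ge c\,\epsilon_2^s$.

Choosing the worse of the two distributions, we obtain the lower bound $c(\lambda^\beta+\epsilon_2^{s-1})$ in norm and, for $k=1$, the lower bound $c(\lambda^\beta+\epsilon_2^s)$ in the Bregman distance. For any $b\ge0$, comparing $\lambda$ with $m^{-b/(2(\beta+b))}$ shows that
\[
\lambda^\beta+\epsilon_2^{\,b}\ge m^{-\frac{\beta b}{2(\beta+b)}} .
\]
Take $b=s-1=1/(q-1)$ and $b=s$.
\end{proof}

\section{Illustration}\label{sec5}

Corollary \ref{exps} gives the following best exponents over all penalties.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
$B$ & $a$ & $s$ & $\nu_D$ & $\nu_N$\\\hline
$\ell^k$ or $L^k[0,1]$, $1<k\le2$ & $2$ & $2$ & $1$ & $\frac12$\\\hline
$\ell^k$ or $L^k[0,1]$, $2<k<\infty$ & $\frac k{k-1}$ & $\frac k{k-1}$ & $\frac1{k-1}$ & $\frac1{k(k-1)}$\\\hline
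dual of a non-reflexive space of type $2$ & $2$ & $1$ & $\frac12$ & $0$\\\hline
$\ell^1$, or measures on $[0,1]$ & $1$ & $1$ & $0$ & $0$\\\hline
\end{tabular}
\end{center}

The first and third rows have the same Rademacher type, so the difference between them is the cost of non-reflexivity. In the third row, Theorems \ref{lower} and \ref{upper} show that \emph{every} penalty has a worst-case Bregman sample error of exact order $1/(\lambda\sqrt m)$, for $Cm^{-1/2}\le\lambda\le\lambda_0$ and a fixed confidence level.

The mechanism can be seen by hand in the $k$-variation norm, a standard source of non-reflexive spaces:
\[
\|x\|^k=\sup_{i_0<i_1<\cdots}\ \sum_l|x_{i_{l+1}}-x_{i_l}|^k .
\]
Let $f=(0,1,1,0,1,1,\dots,0)$ have $n$ plateaus, so that $\|f\|^k=2n$. Let $v$ equal $(w_j,-w_j)$ on the $j$th plateau and $0$ elsewhere. Then $\|v\|\le3\|w\|_\infty\|f\|$. Selecting the zeros and the higher point of each plateau gives
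\[
\frac{\|f+v\|}{\|f\|}\ge\Big(\frac1n\sum_j(1+|w_j|)^k\Big)^{1/k}\ge1+\frac1n\sum_j|w_j| .
\]
So noise spread over $n$ directions raises the norm to first order, however large $n$ is. In a Hilbert space the effect of a tangent perturbation is of second order.

Finally, the second and fourth rows show why Theorem \ref{upper} needs a type assumption. Take $B=\ell^1$ with the norm as penalty. Then $\epsilon_a=1$ for $\lambda\le1$. By the argument for $\rho_1$ above, the distribution constructed for $(d,b)=(1,1)$ satisfies (A2) and gives $D_z(u_\rho)\ge c$ with probability at least $9/10$, with constants independent of $m$ and $\lambda$. For small $\lambda$ and large $m$ this contradicts \cite[Theorem 2]{JR2}. Likewise, the sample error estimate behind \cite[Theorem 4]{JR2} fails on $\ell^k$ for $k>2$. Both proofs apply a scalar Hoeffding inequality to a function that depends on the sample. Theorem \ref{upper} recovers the stated rates when $E$ has type $2$.

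\section{Conclusion and future work}\label{sec6}

When the predual has type $2$, the best exponent that a convex penalty can achieve for the Bregman sample error is half the martingale type. On superreflexive spaces of this kind, powers of uniformly convex norms approach it. On non-reflexive ones, all penalties attain it.

The consequences for the total error are as follows, under (A2) with $\beta\le1/(p-1)$ and with $\lambda$ fixed in advance. The norm rate $m^{-\beta/(2(1+\beta(q-1)))}$ of \cite{JR2} cannot be improved by any homogeneous penalty. With a norm as penalty, the Bregman rate on a non-reflexive space is never better than
\[
m^{-\frac\beta{2(1+\beta)}} .
\]
Under type $2$, Theorem \ref{upper}(i) with $\lambda=m^{-1/(2(1+\beta))}$ attains this rate, which is faster than the rate $m^{-\beta/(2(p+1+\beta))}$ stated in \cite{JR2}.

Our bounds leave a gap when $s<a<2$, and we have not determined the exponents there. The lower bounds concern Tikhonov regularization in the worst case over $\rho$, and the distributions depend on $m$ and $\lambda$. They do not exclude faster rates for a particular operator, or under capacity conditions such as those of \cite{RBHR}. Data-driven parameter choices and penalties that take the value $+\infty$ remain to be studied.

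\end{document}
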